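\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\inth}{h\in[h'_n,h''_n]}

\begin{document}

\title{\bf A short proof of the uniform-in-bandwidth law of the logarithm for kernel regression with censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
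We give a short proof of the law of the logarithm of Maillot and Viallon for Inverse Probability of Censoring Weighted (I.P.C.W.) kernel regression estimators. One local deviation inequality gives the upper bound, the lower bound (after a change of measure) and the control of the Kaplan--Meier weights. No oscillation estimate, Poissonization or limit theorem for the product-limit estimator is quoted or needed. Several of the original hypotheses are removed, and the limit is reached simultaneously at all bandwidths. The original statement tacitly requires regularity at the boundary of the estimation domain. We make this condition explicit and show by examples that it cannot be omitted.
\end{abstract}

\section{Introduction-Motivations}

Laws of the logarithm give the exact almost sure size of the largest random error of a kernel estimator. They go back to Stute \cite{Stute} for densities, and Einmahl and Mason \cite{EM00} obtained them for regression-type estimators. Uniformity in the bandwidth matters because it covers bandwidths chosen from the data (see \cite{DM04}, \cite{EM05}, \cite{Varron}). When the response is right-censored, one may weight each uncensored observation by the inverse of its estimated probability of escaping censoring. Maillot and Viallon \cite[Theorem 3.1]{MV} gave a uniform-in-bandwidth law of the logarithm for the resulting I.P.C.W. estimator.

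Their proof has three separate parts. For the upper bound, the location, the bandwidth and the indexing class are finely discretized. Bernstein's inequality is used on the grid, and a consequence of Talagrand's inequality controls the oscillations between grid points. The closest later work we know of, by Varron and Van Keilegom \cite{VVK} in the uncensored case, follows the same plan. The lower bound is referred to \cite{EM00}; such bounds are usually obtained by Poissonization and large deviation estimates (see \cite{Mason}). Finally, the Kaplan--Meier weights are handled in three cases, by theorems of F\"oldes and Rejt\H{o} \cite{FR}, Chen and Lo \cite{CL}, and Gu and Lai \cite{GL}.

Here the three parts come from one inequality, Lemma \ref{local}. Over a cube of side $h$, the supremum of the kernel sums has mean $O(\sqrt{nh^d})$, with no logarithm. A whole cube, together with the whole indexing class, therefore costs no more than a single point, and the upper bound is a union bound. For the lower bound, we tilt the law inside one kernel window, so that the desired deviation becomes the mean, and apply the same inequality to the tilted law. H\"older's inequality transfers the result to the true law. Applied to the upper tails of the observed times, the inequality also bounds the error of each Kaplan--Meier weight in terms of its rank, with no distinction of cases. Besides standard covering bounds for VC classes, we quote only Doob's inequality, the tensorization of entropy and the entropy-integral bound for the mean of a supremum.

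These ideas have antecedents. The concentration inequality, which we prove in the Appendix, is a weak form of that of Bousquet \cite{Bousquet}. Localized envelopes are combined with concentration by Gin\'e and Koltchinskii \cite{GK}. Mixtures of disjoint perturbations are classical in minimax theory (see \cite{Kor}, \cite{DS}), and the fractional moment in Lemma \ref{mix} is a device from the work of Hayashi \cite{Hay06,Hay11} on channel resolvability. Rates for the Kaplan--Meier estimator in terms of ranks appear in Cs\"org\H{o} \cite{Cs} and Gin\'e and Guillou \cite{GG}.

Sections 2 and 3 contain the hypotheses and the theorem. Section 4 gives a corollary, and two degenerate examples in which the statement printed in \cite{MV} is false. All proofs are in Section 5 and the Appendix.

\section{Notations and hypotheses}

Let $\xi_i=(X_i,Y_i,C_i)$, $i\ge1$, be independent copies of $\xi=(X,Y,C)\in\R^d\times\R\times\R$. One observes $X_i$, $Z_i=Y_i\wedge C_i$ and $\delta_i=\1\{Y_i\le C_i\}$. Write $F,G,H$ for the distribution functions of $Y,C,Z$, and $T_F,T_G,T_H$ for their upper endpoints.

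Let $I\subset\R^d$ be compact with nonempty interior, and let $I^\alpha$ be its closed $\alpha$-neighbourhood, for some $\alpha>0$. Assume that $(X,Y)$ has a density $f_{X,Y}$ on $I^\alpha\times\R$, taken to vanish for $y>T_F$, and put $f(x)=\int f_{X,Y}(x,y)\,dy$. Let $\FF$ be a pointwise measurable VC subgraph class of functions on $\R$. For $\psi\in\FF$ and $x\in I^\alpha$, use these densities to define
\[
m_\psi(x)=\E\{\psi(Y)\mid X=x\},\qquad
\sigma^2_\psi(x)=\E\Big\{\frac{\psi^2(Y)}{1-G(Y)}\Bigm| X=x\Big\}-m^2_\psi(x).
\]

We say that a class of functions is \emph{of VC type} if it is uniformly bounded, pointwise measurable, and has $L_2(Q)$ covering numbers at most $c\,\e^{-\nu}$, $0<\e<1$, with $c,\nu$ independent of the probability $Q$. Bounded pointwise measurable VC subgraph classes are of VC type \cite[Theorem 2.6.7]{VW}. The property is preserved by sums, products, finite unions, absolute values and composition with a fixed measurable map on the right.

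Our hypotheses keep the labels of \cite{MV}. In them, $K$ is a measurable function on $\R^d$ with $\int K=1$, $|\cdot|$ is the maximum norm, and $0<h'_n\le h''_n<1$.
\begin{itemize}
\item[$(\mathcal I)$] $C$ is independent of $(X,Y)$.
\item[$(\mathbf A')$] Either all $\psi\in\FF$ vanish on $(\tau,\infty)$ for some $\tau<T_H$, or $T_F<T_G$. In the second case we put $\tau=T_F$.
\item[$(F.1)$] For each $x\in I^\alpha$, $f_{X,Y}(x',y)\to f_{X,Y}(x,y)$ as $x'\to x$ in $I^\alpha$, for almost every $y\le T_H$.
\item[$(F.2)$] $f$ is continuous and positive on $I^\alpha$.
\item[$(F.3)$] $G$ is continuous at every point of $(-\infty,T_H]$.
\item[$(F.4)$] $\FF$ is uniformly bounded on $(-\infty,T_H]$.
\item[$(F.5)$] $\{m_\psi/f:\psi\in\FF\}$ is relatively compact in the space of continuous functions on $I^\alpha$.
\item[$(K.2)$] $K$ is bounded and, for some $\kappa>0$, $K(u)=0$ when $|u|\ge\kappa/2$.
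\item[$(K.3)$] The translates and dilates of $K$ form a class of VC type.
\item[$(H.2)$] $n(h'_n)^d/\log n\to\infty$.
\item[$(H.3)$] $\log(1/h''_n)/\log\log n\to\infty$.
\item[$(\Theta.1)$] $\Theta$ is continuous and positive on $I$, and the random functions $\Theta_n$ satisfy $\sup_I|\Theta_n/\Theta-1|\to0$ almost surely.
\end{itemize}
In both cases of $(\mathbf A')$, we have $\tau\le T_H$ and $G(\tau)<1$, and almost surely $\psi(Y)=\psi(Y)\1\{Y\le\tau\}$ for all $\psi\in\FF$.

\begin{rem}
These hypotheses follow from those of \cite{MV}. We do not use the monotonicity condition $(H.1)$ of that paper, its condition $(K.1)$, or a density for $C$. Of its condition $(\mathbf A)(ii)$ we keep only $T_F<T_G$. In particular, we drop the integrability condition on $F$ and $G$ and the accompanying restriction on $h''_n$.
\end{rem}

The Kaplan--Meier estimator of $G$ is given by
\[
1-G^\star_n(t)=\prod_{i\le n:\,Z_i\le t,\ \delta_i=0}\Big(1-\frac1{\#\{j\le n:Z_j\ge Z_i\}}\Big).
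\]
Put $K_{x,h}(\xi)=K((x-X)/h)$. With the convention $0/0=0$, the I.P.C.W. estimator and its centering term are
\[
\widehat m^\star_{\psi,n,h}(x)=\sum_{i=1}^n K_{x,h}(\xi_i)\frac{\delta_i\psi(Z_i)}{1-G^\star_n(Z_i)}\Big/\sum_{i=1}^nK_{x,h}(\xi_i),
\qquad
\mu_{\psi,h}(x)=\frac{\E\{\psi(Y)K_{x,h}(\xi)\}}{\E K_{x,h}(\xi)} .
\]

Finally, set $\sigma=\sup_{\psi\in\FF}\sigma_\psi$ and $w=\Theta\,(\int K^2)^{1/2}f^{-1/2}$, and define
\[
\Lambda_-=\sup_{{\rm int}\,I}w\sigma,\qquad
\Lambda=\sup_{I}w\sigma,\qquad
\Lambda_+=\lim_{\gamma\downarrow0}\ \sup_{x\in I,\ |x'-x|\le\gamma}w(x)\sigma(x').
\]
Then $\Lambda_-\le\Lambda\le\Lambda_+<\infty$. The boundary of $I$ plays no special role when
\begin{itemize}
\item[$(R)$] $\Lambda_-=\Lambda_+$.
\end{itemize}

\begin{rem}
Condition $(R)$ holds if $I$ is the closure of its interior (a box or a ball, say) and $\sigma$ is continuous. Continuity of $\sigma$ follows from Scheff\'e's lemma as soon as the convergence in $(F.1)$ holds for almost every $y\in\R$. This is automatic when $T_F\le T_G$. It is also the form in which \cite{MV} uses $(F.1)$, through its Remark 2.4 and its condition $(F.I)$.
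\end{rem}

\section{Main result}

For either choice of sign, put
\[
U^\pm_n(h)=\Big\{\frac{nh^d}{2\log(1/h^d)}\Big\}^{1/2}\sup_{\psi\in\FF}\,\sup_{x\in I}\ \pm\Theta_n(x)\big\{\widehat m^\star_{\psi,n,h}(x)-\mu_{\psi,h}(x)\big\}.
\]

\begin{theo}\label{main}
Assume $(\mathcal I)$, $(\mathbf A')$, $(F.1)$--$(F.5)$, $(K.2)$, $(K.3)$, $(H.2)$, $(H.3)$ and $(\Theta.1)$. Then, almost surely,
\begin{equation}\label{sandwich}
\Lambda_-\le\liminf_{n\to\infty}\inf_{\inth}U_n^\pm(h)\le\limsup_{n\to\infty}\sup_{\inth}U_n^\pm(h)\le\Lambda_+ .
\end{equation}
In particular, under $(R)$, almost surely,
\begin{equation}\label{law}
\lim_{n\to\infty}\sup_{\inth}U_n^\pm(h)=\Lambda=
\Big\{\int_{\R^d} K^2(u)\,du\ \sup_{x\in I}\frac{\Theta^2(x)\sup_{\psi\in\FF}\sigma_\psi^2(x)}{f(x)}\Big\}^{1/2},
\end{equation}
and the same holds with the infimum over $h$ in place of the supremum.
\end{theo}

Formula (\ref{law}) is the conclusion of Theorem 3.1 in \cite{MV}.

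\section{Corollary-Counterexamples}

Since the lower bound holds for the infimum over $h$, the following consequence is immediate.

\begin{cor}
Assume $(R)$ and the hypotheses of Theorem \ref{main}. If the random bandwidths $\widehat h_n$ almost surely lie in $[h'_n,h''_n]$ for all large $n$, then $U_n^\pm(\widehat h_n)\to\Lambda$ almost surely.
\end{cor}

In \cite{MV}, formula (\ref{law}) is stated without $(R)$. The next two examples satisfy all the hypotheses printed there, yet (\ref{law}) fails, as we check in Section \ref{pfex}. In both, $K$ is an even kernel allowed in \cite{MV}, $h'_n=h''_n=(n+1)^{-1/(2d)}$, $\Theta_n=\Theta$, and $C$ is uniform on $[2,3]$. The class $\FF$ consists of the single function $\psi(y)={\rm sign}(y)\1\{|y|\le1\}$.

\begin{exa}[An isolated point]\label{ex1}
Let $d=1$ and $I=[0,1]\cup\{2\}$, with $\Theta=1$ on $[0,1]$ and $\Theta(2)=2$. Let $X$ and $Y$ be independent and uniform on $[-3,3]$. Then $\Lambda>0$, but the limit in (\ref{law}) is $\Lambda/2$.
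\end{exa}

\begin{exa}[A jump of the variance]\label{ex2}
Let $d=2$, $I=[0,1]^2$, $\Theta=1$, and let $X$ be uniform on $[-1,2]^2$. Given $X=x$, let $Y$ be uniform on $[4,5]$ if $x\in I$, and uniform on $[-r(x),r(x)]$ otherwise, where $r(x)=1\wedge{\rm dist}(x,I)$. Here $T_H=3$, so $(F.1)$ holds. Also $m_\psi=0$ and $\sigma_\psi=\1_{I^c}$. Thus $\Lambda=0$, but $\liminf_n U_n^\pm(h'_n)>0$.
\end{exa}

\section{Proofs}

We first state a limit law for the sums obtained when $G$ is known, and deduce Theorem \ref{main} from it and from a bound on the Kaplan--Meier weights. Both are then derived from the lemmas of Section \ref{tech}.

Write $P$ for the law of $\xi$, $Pg=\int g\,dP$, $\|g\|=(Pg^2)^{1/2}$, and
\[
S_n(g)=\sum_{i=1}^ng(\xi_i),\qquad a_{n,h}=\{2nh^d\log(1/h^d)\}^{1/2}.
\]
All $O$ and $o$ terms are uniform in $x\in I$, in $\psi\in\FF$ and, when $n\to\infty$, in $\inth$.

\subsection{The case where $G$ is known}

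Let $\Phi_\psi=\1\{Y\le C\wedge\tau\}\psi(Y)/(1-G(Y))$. These functions form a class of VC type, since $G(\tau)<1$. By $(\mathcal I)$ and $(F.3)$, $\PP(Y\le C\mid X,Y)=1-G(Y)$ on $\{Y\le\tau\}$. Hence, given $X=x$, $\Phi_\psi$ has mean $m_\psi(x)$ and variance $\sigma_\psi^2(x)$. For $x\in I$ and small $h$, put
\[
g_{x,h,\psi}=\frac{\Theta(x)}{f(x)}\,\{\Phi_\psi-\mu_{\psi,h}(x)\}\,K_{x,h}.
\]
Then $Pg_{x,h,\psi}=0$, and $g_{x,h,\psi}$ vanishes outside the \emph{window} $W(x,h)=\{|X-x|<\kappa h/2\}$, which has probability $O(h^d)$.

By $(F.2)$ and $(F.5)$, the $m_\psi$ are uniformly bounded and equicontinuous, so $\mu_{\psi,h}(x)=m_\psi(x)+o(1)$ as $h\to0$. In particular, all the $\pm g_{x,h,\psi}$ lie in one class of VC type. Conditioning on $X$ gives
\begin{equation}\label{var}
h^{-d}Pg^2_{x,h,\psi}=\frac{\Theta^2(x)}{f(x)}\int K^2(u)\,\sigma_\psi^2(x-hu)\,du+o(1).
\end{equation}
For $h\le b\to0$, the triangle inequality gives
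\begin{equation}\label{dil}
b^{-d/2}\|g_{x,h,\psi}-g_{x,b,\psi}\|\le O(1)\Big(\int\{K(bu/h)-K(u)\}^2du\Big)^{1/2}+o(1).
\end{equation}
The last integral tends to $0$ as $b/h\to1$, because dilations act continuously on $L_2(\R^d)$.

In the next statement, $\beta=1$ is the main case. Other values serve only for degenerate situations.

\begin{prop}\label{known}
Let $s>0$ and $0<\beta\le1$.

\noindent $(i)$ Let $\psi\in\FF$ and $c>0$. Suppose that, for every small $h$, there are at least $ch^{-d\beta}$ points $x\in I$ with pairwise disjoint windows $W(x,h)$ and with $Pg^2_{x,h,\psi}\ge s^2h^d$. Then, almost surely and for either sign,
\[
\liminf_{n\to\infty}\ \inf_{\inth}\ \sup_{x\in I}\ \pm S_n(g_{x,h,\psi})/a_{n,h}\ \ge\ s\sqrt\beta .
\]
$(ii)$ Suppose that $D\subset I$ can be covered by $O(h^{-d\beta})$ cubes of side $h$, and that $Pg^2_{x,h,\psi}<s^2h^d$ for all $x\in D$, all $\psi\in\FF$ and all small $h$. Then, almost surely,
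\[
\limsup_{n\to\infty}\ \sup_{\inth}\ \sup_{\psi\in\FF,\,x\in D}|S_n(g_{x,h,\psi})-nPg_{x,h,\psi}|/a_{n,h}\ \le\ s\sqrt\beta .
\]
Part $(ii)$ also holds with $K_{x,h}$ or $|K_{x,h}|$ in place of $g_{x,h,\psi}$.
\end{prop}

\subsection{Proof of Theorem \ref{main}}

The errors of the Kaplan--Meier weights are
\[
\Delta_{n,i}=\delta_i\1\{Z_i\le\tau\}\Big\{\frac1{1-G_n^\star(Z_i)}-\frac1{1-G(Z_i)}\Big\},\qquad 1\le i\le n,
\]
where $\Delta_{n,i}=0$ whenever $\delta_i\1\{Z_i\le\tau\}=0$.

\begin{lem}\label{KM}
Let $\ell=\lceil\log\log n\rceil$. Almost surely, for large $n$, the $\Delta_{n,i}$ can be ordered so that, uniformly in $r$, the $r$-th is $O(\ell)$ if $r<\ell$ and $O(\sqrt{\ell/r})$ if $r\ge\ell$.
\end{lem}

Granting Proposition \ref{known} and Lemma \ref{KM}, we prove the theorem. By $(H.2)$, $a_{n,h}=o(nh^d)$. Proposition \ref{known}$(ii)$, with $\beta=1$ and $s$ large, therefore gives almost surely
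\[
S_n(K_{x,h})=nh^d\{f(x)+o(1)\},\qquad S_n(|K_{x,h}|)=O(nh^d),\qquad S_n(g_{x,h,\psi})=O(a_{n,h}).
\]
In the order of Lemma \ref{KM}, use the boundedness of $K$ for the ranks $r\le nh^d$, and the bound on $S_n(|K_{x,h}|)$ for the others. By $(H.2)$ and $(H.3)$,
\[
\sum_{i=1}^n|K_{x,h}(\xi_i)\Delta_{n,i}|
=O\Big(\ell^2+\sum_{r\le nh^d}\sqrt{\frac\ell r}+nh^d\sqrt{\frac{\ell}{nh^d}}\Big)=O\big(\sqrt{nh^d\ell}\big)=o(a_{n,h}).
\]
Insert these estimates in the identity
\[
S_n(K_{x,h})\{\widehat m^\star_{\psi,n,h}(x)-\mu_{\psi,h}(x)\}=\frac{f(x)}{\Theta(x)}S_n(g_{x,h,\psi})+\sum_{i=1}^nK_{x,h}(\xi_i)\psi(Z_i)\Delta_{n,i}.
\]
With $(F.4)$ and $(\Theta.1)$, we obtain
\begin{equation}\label{lin}
\Big\{\frac{nh^d}{2\log(1/h^d)}\Big\}^{1/2}\Theta_n(x)\{\widehat m^\star_{\psi,n,h}(x)-\mu_{\psi,h}(x)\}=\frac{S_n(g_{x,h,\psi})}{a_{n,h}}+o(1).
\end{equation}

By (\ref{var}), Proposition \ref{known}$(ii)$ applies with $D=I$, $\beta=1$ and any $s>\Lambda_+$. This gives the upper bound in (\ref{sandwich}).

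Next let $0<s<\Lambda_-$. Choose $\psi\in\FF$ and an interior point $x_0$ of $I$ with $w(x_0)\sigma_\psi(x_0)>s$. Since $f$ and $m_\psi$ are continuous, $(F.1)$ and Fatou's lemma show that $\sigma_\psi$ is lower semicontinuous. By (\ref{var}), $Pg^2_{x,h,\psi}\ge s^2h^d$ for all small $h$ and all $x$ in a fixed cube around $x_0$. So Proposition \ref{known}$(i)$ applies with $\beta=1$, and gives the lower bound when $\Lambda_->0$. When $\Lambda_-=0$, it suffices to note that (\ref{lin}) tends to $0$ at any fixed $x$, by Proposition \ref{known}$(ii)$ with $D=\{x\}$ and $\beta\downarrow0$. \qed

\begin{rem}
The interior of $I$ served only to provide disjoint windows. Letting $\beta\uparrow1$, one may replace it, in the definition of $\Lambda_-$, by the set of points all of whose neighbourhoods meet $I$ in a set of box dimension $d$.
\end{rem}

\subsection{Two useful technical results}\label{tech}

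\begin{lem}\label{local}
For every class $\GG$ of VC type there is a constant $A$ with the following property. Let $Q$ be any probability, $E$ a measurable set, $N\ge1$ and $u,v>0$. On a measurable set of samples $(\xi_1,\dots,\xi_N)$ of $Q^{\otimes N}$-probability at least $1-e^{-u}$,
\[
|S_n(g)-nQg|\le\sqrt{2Nvu}+A\big(\sqrt{NQ(E)}+u\big)
\]
for all $n\le N$ and all $g\in\GG$ that vanish outside $E$ and satisfy $Qg^2<v$.
\end{lem}

\begin{proof}
We may assume that $\GG=-\GG$ and that $|g|\le1/2$ on $\GG$. Let $\GG_0$ be a countable pointwise dense subclass, and put $\HH=\{g\1_E:g\in\GG_0,\ Q(g^2\1_E)<v\}$. Each $g$ in the statement, and its opposite, is a bounded pointwise limit of members of $\HH$. So it suffices to bound $M_n=\sup_{g\in\HH}\{S_n(g)-nQg\}$.

For any probability $Q'$ with $Q'(E)>0$,
\[
\|(g-g')\1_E\|_{L_2(Q')}=\|\1_E\|_{L_2(Q')}\,\|g-g'\|_{L_2(Q'(\cdot\mid E))}.
\]
Thus the covering numbers of $\HH$, relative to its envelope $\1_E$, obey a polynomial bound that does not depend on $E$. Fact \ref{mean} of the Appendix gives $\E M_N\le A'\sqrt{NQ(E)}$, with $A'$ depending only on $\GG$. Now apply Fact \ref{conc} to $\{g-Qg:g\in\HH\}$.
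\end{proof}

\begin{lem}\label{mix}
Let $R_1,\dots,R_J\ge0$ be random variables with $\E R_j=1$ and $\E R_iR_j=1$ for $i\ne j$. Let $1<\rho\le2$ and $0\le\eta\le1$. If an event $\Omega$ satisfies $\E R_j\1_\Omega\ge1-\eta$ for all $j$, then
\[
\PP(\Omega)^{\rho-1}\ge\frac{(1-\eta)^\rho}{1+J^{1-\rho}\max_j\E R_j^\rho}.
\]
\end{lem}

\begin{proof}
Put $R=J^{-1}\sum_jR_j$. Subadditivity of $t\mapsto t^{\rho-1}$, then Jensen's inequality under $R_j\,d\PP$, give
\[
\E R_jR^{\rho-1}\le J^{1-\rho}\E R_j^\rho+\Big(J^{-1}\sum_{i\ne j}\E R_iR_j\Big)^{\rho-1}\le J^{1-\rho}\E R_j^\rho+1 .
\]
Averaging over $j$ bounds $\E R^\rho$. By H\"older's inequality, $(1-\eta)^\rho\le(\E R\1_\Omega)^\rho\le\PP(\Omega)^{\rho-1}\,\E R^\rho$.
\end{proof}

\subsection{Proof of Proposition \ref{known}}

Fix $\rho\in(1,2)$ and group the pairs $(n,h)$ into \emph{cells}
\[
\rho^{k-1}<n\le\rho^k,\qquad \rho^{-l-1}<h^d\le\rho^{-l},
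\]
with $k,l$ integers. Keep only the cells that contain a pair with $\inth$; there are finitely many for each $k$. For such a cell, put
\[
N=\lfloor\rho^k\rfloor,\qquad p=b^d=\rho^{-l},\qquad L=\beta\log(1/p),\qquad a=\sqrt{2NpL}.
\]
As $k\to\infty$, $(H.2)$ gives $Np/L\to\infty$ and $(H.3)$ gives $L/\log k\to\infty$, uniformly over these cells. Hence, for large $k$ and all $(n,h)$ in the cell,
\begin{equation}\label{cell}
\sqrt{Np}+L=o(a),\qquad a/\rho\le\sqrt\beta\,a_{n,h}\le a .
\end{equation}
Moreover, for any $c>0$, the geometric sum of $e^{-cL}$ over the cells with a given $k$ is $O(k^{-2})$. By the Borel--Cantelli lemma, \emph{we may therefore discard in each cell an event of probability $O(e^{-cL})$}.

\medskip
\noindent{\bf Lower bound part.}\quad Fix a sign and $0<\e<s/10$. Let $x_1,\dots,x_J$, with $J\ge ce^L$, be the points given by the hypothesis at bandwidth $b$. Put
\[
g_{j,h}=\pm g_{x_j,h,\psi},\qquad e_j=\frac{g_{j,b}}{\|g_{j,b}\|},\qquad \theta=\frac1\rho\sqrt{\frac{2L}N},\qquad dQ_j=(1+\theta e_j)\,dP .
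\]
We have $Pe_j=0$ and $\sup|\theta e_j|=O(\sqrt{L/(Np)})=o(1)$. So, for large $k$, $Q_j$ is a probability and $Q_j\le2P$.

If $\rho$ is close enough to $1$ and $k$ is large, (\ref{dil}) gives $\|g_{j,h}-g_{j,b}\|\le\e\sqrt p$ throughout the cell. By the Cauchy--Schwarz inequality,
\[
nQ_jg_{j,h}=n\theta\,P(e_jg_{j,h})\ge n\theta(s-\e)\sqrt p\ge\rho^{-2}(s-\e)\,a .
\]
Also $Q_jg^2_{j,h}<c_1p$ for a constant $c_1$. Apply Lemma \ref{local} to $Q_j$, with $E=W(x_j,b)$, $v=c_1p$ and $u=\e^2L/c_1$. By (\ref{cell}), there is an event $\Omega_j$, of $Q_j^{\otimes N}$-probability at least $1-e^{-\e^2L/c_1}$, on which
\begin{equation}\label{good}
S_n(g_{j,h})\ge\{\rho^{-2}(s-\e)-2\e\}\,a\quad\hbox{for all $(n,h)$ in the cell.}
\end{equation}

The density of $Q_j^{\otimes N}$ with respect to $P^{\otimes N}$ is $R_j=\prod_{i\le N}\{1+\theta e_j(\xi_i)\}$. The $e_j$ are centered and have disjoint supports, so $\E R_iR_j=1$ for $i\ne j$. Since $Pe_j^2=1$, Taylor's formula gives
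\[
\E R_j^\rho=\Big\{1+(1+o(1))\frac{\rho(\rho-1)\theta^2}2\Big\}^N\le\exp\Big\{(1+o(1))\frac{(\rho-1)L}\rho\Big\}.
\]
As $J\ge ce^L$ and $\rho>1$, it follows that $J^{1-\rho}\max_j\E R_j^\rho=O(e^{-c_2L})$ for some $c_2>0$. By Lemma \ref{mix}, the event $\Omega=\bigcup_j\Omega_j$ has probability $1-O(e^{-c_3L})$ under the true law, with $c_3>0$.

Thus, almost surely, in every cell with $k$ large, (\ref{good}) holds for some $j$. Use (\ref{cell}), and let $\rho\downarrow1$ and then $\e\downarrow0$ along sequences. This proves $(i)$.

\medskip
\noindent{\bf Upper bound part.}\quad Cover $D$ by $O(e^L)$ cubes of side $b$. For $x\in D$ in a given cube and $h\le b$, all the windows $W(x,h)$ lie in one set $E$ with $P(E)=O(p)$. Apply Lemma \ref{local} to $P$ and each such $E$, with $v=s^2p$ and $u=\rho^2L$. By (\ref{cell}), outside an event of probability $O(e^{-(\rho^2-1)L})$,
\[
|S_n(g_{x,h,\psi})-nPg_{x,h,\psi}|\le\{\rho s+o(1)\}\,a\le\{\rho^2s+o(1)\}\sqrt\beta\,a_{n,h}
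\]
for all $x\in D$, all $\psi\in\FF$ and all $(n,h)$ in the cell. Letting $\rho\downarrow1$ proves $(ii)$. The argument is the same for $K_{x,h}$ and $|K_{x,h}|$. \qed

\subsection{Proof of Lemma \ref{KM}}

Put $V=Z\wedge\tau$, $\bar\delta=\1\{C<Y\wedge\tau\}$ and $\Gamma=-\log(1-G)$. The function $\Gamma$ is bounded and continuous on $[-\infty,\tau]$. For $-\infty\le t\le\tau$, let
\[
\varphi_t=\1\{V>t\}\{\bar\delta-\Gamma(V)+\Gamma(t)\},\qquad q(t)=\PP(V>t).
\]
Given $Y\wedge\tau=y>t$, we have $\varphi_t=\1\{t<C<y\}-\int_t^y\1\{C\ge z\}\,d\Gamma(z)$. Since $(1-G)\,d\Gamma=dG$, this shows that $P\varphi_t=0$.

The functions $\varphi_t$ and $\1\{V>t\}$ form a class of VC type. For $k\ge2$ and $0\le j\le k$, let $E$ be the union of the nested sets $\{V>t\}$ with $q(t)\le2^{-j}$, so that $P(E)\le2^{-j}$. Apply Lemma \ref{local} with this $E$, $N=2^k$, $u=3\log k$, and $v$ a large constant times $2^{-j}$. The exceptional probabilities $k^{-3}$ are summable over $(j,k)$. Given $t$ and $2^{k-1}<n\le2^k$, take the largest $j\le k$ with $q(t)\le2^{-j}$; then $N2^{-j}\le4nq(t)+1$. Hence, almost surely and uniformly in $t$,
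\begin{equation}\label{tail}
|S_n(\varphi_t)|+\big|\#\{i\le n:V_i>t\}-nq(t)\big|=O\big(\sqrt{nq(t)\ell}+\ell\big).
\end{equation}

Arrange $V_1,\dots,V_n$ as $z_1\ge\dots\ge z_n$, with corresponding indicators $\bar\delta_1,\dots,\bar\delta_n$, and put $z_{n+1}=-\infty$. This is the order announced in the lemma. By $(\mathcal I)$ and $(F.3)$, almost surely no $C_i$ equals $\tau$, and no $z_j$ with $\bar\delta_j=1$ is tied with another value. Therefore
\begin{equation}\label{prod}
1-G_n^\star(z_r)=\prod_{j=r}^n\Big(1-\frac{\bar\delta_j}j\Big),\qquad
B_r:=S_n(\varphi_{z_{r+1}})=\sum_{j=1}^r\{\bar\delta_j-\Gamma(z_j)+\Gamma(z_{r+1})\}.
\end{equation}
At most $r$ of the $V_i$ exceed $z_{r+1}$. So (\ref{tail}) gives first $nq(z_{r+1})=O(r+\ell)$, and then $B_r=O(\sqrt{\ell(r+\ell)})$.

Now $B_j-B_{j-1}=\bar\delta_j-j\{\Gamma(z_j)-\Gamma(z_{j+1})\}$. Dividing by $j$ and summing by parts, we get, for $r\ge\ell$,
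\[
\sum_{j=r}^n\frac{\bar\delta_j}j-\Gamma(z_r)=\frac{B_n}n-\frac{B_{r-1}}r+\sum_{j=r}^{n-1}\frac{B_j}{j(j+1)}=O\big(\sqrt{\ell/r}\big).
\]
By (\ref{prod}), the sum on the left equals $-\log\{1-G_n^\star(z_r)\}+O(1/r)$. Since $\Gamma$ is bounded, exponentiating gives
\[
\frac1{1-G_n^\star(z_r)}=\frac1{1-G(z_r)}+O\big(\sqrt{\ell/r}\big),\qquad r\ge\ell .
\]
Finally let $r<\ell$. If $\bar\delta_r=1$, the $r$-th error is zero. Otherwise (\ref{prod}) gives
\[
\frac1{1-G_n^\star(z_r)}\le\frac1{1-G_n^\star(z_\ell)}\prod_{j=2}^{\ell-1}\frac j{j-1}=O(\ell).
\]
This proves the lemma, and completes the proof of Theorem \ref{main}. \qed

\subsection{Verification of Examples \ref{ex1} and \ref{ex2}}\label{pfex}

In Example \ref{ex1}, the quantity (\ref{lin}) tends to $0$ at the fixed point $x=2$, as noted in the proof of Theorem \ref{main}. The limit is thus the one given by that theorem for $[0,1]$, namely $\Lambda/2$.

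In Example \ref{ex2}, one side of the square carries at least $ch^{-1}$ points with disjoint windows. Since $K$ is even, the integral in (\ref{var}) is at least $\frac12\int K^2$ at these points. So Proposition \ref{known}$(i)$ applies with $\beta=1/2$ and some $s>0$, and the claim follows from (\ref{lin}). \qed

\appendix
\section{Appendix}

Here $\xi_1,\dots,\xi_N$ are independent with law $Q$, and $\HH$ is a countable class of measurable functions. The first fact is the standard entropy-integral bound \cite[Theorem 2.14.1]{VW}.

\begin{fact}\label{mean}
Let $\Upsilon$ be a measurable envelope of $\HH$. Suppose that, for all $0<\e<1$ and all finitely supported probabilities $Q'$ with $Q'\Upsilon^2>0$, the class $\HH$ is covered by at most $c\,\e^{-\nu}$ balls of radius $\e\|\Upsilon\|_{L_2(Q')}$ in $L_2(Q')$. Then
\[
\E\sup_{g\in\HH}|S_N(g)-NQg|\le A'\sqrt{N\,Q\Upsilon^2},
\]
where $A'$ depends only on $c$ and $\nu$.
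\end{fact}

The second fact is a maximal form of Bousquet's inequality \cite{Bousquet}, with cruder secondary constants. For these constants his entropy argument is short, and we include it.

\begin{fact}\label{conc}
Suppose that $Qg=0$, $|g|\le1$ and $Qg^2\le v$ for all $g\in\HH$, where $v>0$. Put $M_n=\sup_{g\in\HH}S_n(g)$. Then, for $u>0$,
\[
\PP\Big(\max_{n\le N}M_n>\sqrt{2Nvu}+2\,\E M_N+2u\Big)\le e^{-u}.
\]
\end{fact}

\begin{proof}
By monotone convergence, we may take $\HH$ finite. Let $M=M_N$ be attained at $g^*$, and let $M^{(i)}=\max_g\sum_{j\ne i}g(\xi_j)$ be attained at $g_i$, chosen as a function of $(\xi_j)_{j\ne i}$. Put $D_i=M-M^{(i)}$ and $\eta_i=g_i(\xi_i)$. Then $\eta_i\le D_i\le g^*(\xi_i)\le1$, so $\sum_iD_i\le M$. Given $(\xi_j)_{j\ne i}$, the variable $\eta_i$ has mean $0$ and variance at most $v$. In particular, $\E e^{\lambda M^{(i)}}\le\E e^{\lambda M}$ for $\lambda>0$.

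Let $\phi(t)=te^t-e^t+1$. The function $\phi(t)-\lambda(e^t-1)$ decreases on $(-\infty,\lambda]$, so
\[
\phi(\lambda D_i)\le\phi(\lambda\eta_i)-\lambda(e^{\lambda\eta_i}-1)+\lambda(e^{\lambda D_i}-1)
\le\lambda^2\big(\tfrac12e^\lambda\eta_i^2-\eta_i+D_ie^{\lambda D_i}\big).
\]
Write ${\rm Ent}\,U=\E U\log U-\E U\log\E U=\inf_{c>0}\E\{c\,\phi(\log(U/c))\}$. Tensorization \cite[Chapter 4]{BLM} states that ${\rm Ent}\,U\le\sum_i\E\,{\rm Ent}_iU$, where ${\rm Ent}_i$ acts on $\xi_i$ alone. Taking $c=e^{\lambda M^{(i)}}$ in the $i$-th term gives
\[
{\rm Ent}\,e^{\lambda M}\le\sum_i\E\big\{e^{\lambda M^{(i)}}\phi(\lambda D_i)\big\}\le\tfrac12Nv\lambda^2e^\lambda\,\E e^{\lambda M}+\lambda^2\,\E Me^{\lambda M}.
\]
With $\chi(\lambda)=\log\E e^{\lambda M}$, this reads $\{(1-\lambda)\chi(\lambda)/\lambda\}'\le Nve^\lambda/2$. Integrate from $0$, and use $\E M\ge0$ and $e^\lambda-1\le\lambda/(1-\lambda)$. For $0<\lambda<1/2$, we get
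\[
\frac{\chi(\lambda)}\lambda\le\frac{\E M+Nv(e^\lambda-1)/2}{1-\lambda}\le2\,\E M+\frac{Nv\lambda}{2(1-2\lambda)} .
\]
Since $e^{\lambda M_n}$ is a submartingale, Doob's inequality gives $\PP(\max_{n\le N}M_n>\{\chi(\lambda)+u\}/\lambda)\le e^{-u}$. Choose $1/\lambda=2+\sqrt{Nv/(2u)}$.
\end{proof}

\end{document}
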